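# On the Learnability of Description Logic Programs with Several Clauses and Deep Concept Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz [2002] showed that a single determinate and local Carin-$\mathcal{ALN}$ rule is polynomially learnable if its concept terms have constant depth and are applied only to head or determinate variables. We relax all three restrictions, under the open-world semantics and using random examples alone. A predicate may be defined by any constant number of clauses, although these interact through reasoning by cases. Concept terms may be applied to indeterminate variables, provided that the local parts use no symbol with both polarities. The depth may be arbitrary: the learner is polynomial in the number of role words spelled by the positive examples, and hence polynomial at every depth on, for instance, tree-shaped data. Under standard hardness assumptions, matching negative results give an exact border of polynomial learnability in the number of clauses, the polarities and the regular language of role words admitted in the data.

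## 1 Introduction

Carin [Levy and Rousset, 1998] allows terms of a description logic (DL) as predicates in the bodies of Horn rules. Rouveirol and Ventos [2000] suggested its $\mathcal{ALN}$ fragment as a hypothesis language for Inductive Logic Programming (ILP). Both ingredients have learnable fragments: determinate and local clauses on one side [Džeroski et al., 1992; Kietz and Lübbe, 1994; Cohen, 1995a], and concept terms learned from other concept terms on the other [Cohen and Hirsh, 1994]. Kietz [2002, Theorem 5] combined them by encoding concept terms into Horn clauses. He obtained polynomial learnability for *one* $ij$-determinate $k$-literal-local clause whose concept terms have *constant depth* and occur *only on head or determinate variables*.

We know of no later result that enlarges this class of description logic programs (DLPs). Conjunctive queries, which have no value restrictions, are not efficiently learnable in general unless RP = NP, but become so with membership queries [ten Cate et al., 2024]. Bounded fitting learns expressive concept terms from few closed-world examples, but solves an NP-complete problem to do so [Funk et al., 2026].

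This paper relaxes Kietz's three restrictions simultaneously (Theorem 2) and shows where the relaxation has to stop (Corollary 1). There are two obstacles. First, as Kietz points out, in an open world a set of rules can cover an example that none of its members covers. Learning it is therefore not a propositional problem over the coverage of single literals. We reduce this reasoning by cases to polynomially many cases, each decided in one canonical model. Second, deep terms give exponentially many candidate literals. We prove that the literals of the target can be cut back to a short list read off the sample, without losing a positive example, even one that is covered only by cases.

Several tools are borrowed. Learning a disjunction of few conjunctions through its conjunctive normal form goes back to Pitt and Valiant [1988], and greedy covering to Haussler [1988] and Blumer et al. [1987]. Taking attributes from the examples is the idea of Blum [1992]. The description of $\mathcal{ALN}$ terms by role words is standard [Baader and Küsters, 1998], as are the propagation of value restrictions through facts [Donini et al., 1994] and the use of a single model to answer queries [Lutz and Wolter, 2017]. The negative results adapt constructions of Schaerf [1993] and Cohen [1993; 1996].

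Section 2 introduces $\mathcal{ALN}$ and the canonical models. Section 3 defines the learning problem, relates it to Kietz's (3.1), and gives a normal form (3.2), a coverage test (3.3), the learner (3.4) and the negative results (3.5). Section 4 applies the result to common kinds of data.

## 2 The Description Logic $\mathcal{ALN}$

Throughout, $i\ge0$, $j\ge2$ and $k,s\ge1$ are constants.

**Definition 1 ($\mathcal{ALN}$ terms and facts).** A *vocabulary* consists of finitely many primitive concepts $P$, roles $r\in R$, and *ordinary predicates* $p$ of arity at most $j$. Concept terms are built from $\top$, $\bot$, $P$, $\neg P$, ${\ge}t\,r$ and ${\le}t\,r$ by conjunction $C\sqcap C'$ and value restriction $\forall r.C$. An element satisfies ${\ge}t\,r$ (${\le}t\,r$) if it has at least (at most) $t$ $r$-successors. It satisfies $\forall r.C$ if all its $r$-successors satisfy $C$. Numbers are written in binary.

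A *fact* is a ground literal $p(\bar a)$, $r(a,b)$ or $C(a)$. Different constants denote different elements. For a finite set $A$ of facts, $A\models\varphi$ means that $\varphi$ holds in all models of $A$.

We write ${<}t\,r$ for ${\le}(t-1)\,r$, so that a number restriction and its complement have the same *threshold* $t$.

**Definition 2 (path terms).** The *basic terms* are $\bot$, $P$, $\neg P$, ${\ge}t\,r$ and ${<}t\,r$ with $t\ge1$. For a word $w=r_1\cdots r_l$ and a basic term $E$, the *path term* $\forall w.E$ is $\forall r_1.\cdots\forall r_l.E$. Its *depth* is $l\ge0$.

Since $\forall$ distributes over $\sqcap$, every concept term can be turned into a conjunction of path terms in polynomial time. We assume that this has been done. We write $\mathrm{Fac}(A)$ for the set consisting of the empty word and all factors (contiguous subwords) of the words of path terms asserted in $A$.

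**Definition 3 (patterns and polarity).** A *pattern* is an existentially quantified conjunction of at most $k$ literals, each an ordinary literal, a role literal, or a path term of any depth applied to an argument. Its unquantified arguments are its *parameters*. Patterns are *linked*: every quantified variable is connected, by a possibly empty undirected chain of role literals, to a parameter or to an argument of an ordinary literal.

A primitive concept occurs *positively* in the basic term $P$ and *negatively* in $\neg P$. A role $r$ occurs positively in role literals and in ${\ge}t\,r$, and negatively in ${<}t\,r$ and in $\forall r$. A *signing* $\sigma$ declares each primitive concept and role positive or negative. An expression *conforms* to $\sigma$ if all its occurrences have the declared sign. A set of patterns is *unate* if all its members conform to one signing.

**Definition 4 (forests and labels).** A *forest* for $A$ is an interpretation whose elements are the constants of $A$ and some *anonymous* elements. Ordinary predicates, and roles between constants, hold exactly as listed in $A$. The anonymous elements form trees below the constants: each has exactly one incoming role edge, and none has an edge to a constant. The *address* of an anonymous element is the word leading to it from the constant at the root of its tree. Its *level* is the length of its address. Constants have level 0.

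For a set $L$ of path terms let $L/r=\{f\mid\forall r.f\in L\}$. The *labels* $\lambda(x)$ are the least sets such that $\lambda(a)$ contains the path terms asserted of $a$, and $\lambda(x)/r\subseteq\lambda(y)$ for every $r$-edge from $x$ to $y$.

The labels of constants depend only on $A$ and are computable in polynomial time. An anonymous element whose address is not in $\mathrm{Fac}(A)$ has an empty label.

**Lemma 1 (Forests suffice).**

(a) *A forest is a model of $A$ iff every element satisfies the basic terms in its label. Every element then satisfies its whole label.*

(b) *Let $\varphi$ be a sentence built from ordinary, role and concept literals by $\wedge$, $\vee$ and $\exists$. If $\varphi$ holds in all forest models of $A$, then $A\models\varphi$.*

*Proof.* (a) In a model, all label members hold by induction on their generation. Conversely, if the basic ones hold, then all hold by induction on depth.

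(b) Let $I$ be a model of $A$. We build a forest $J$ and a map $\pi:J\to I$, starting with $\pi(a)=a^I$. A constant $a$ receives one anonymous $r$-child for each $r$-successor of $a^I$ that is not of the form $b^I$ with $r(a,b)\in A$. An anonymous $x$ receives one $r$-child for each $r$-successor of $\pi(x)$. The map $\pi$ sends each child to that successor, and primitive concepts are pulled back along $\pi$.

By unique names, $\pi$ maps the $r$-successors of any $x$ bijectively onto those of $\pi(x)$. So $x$ and $\pi(x)$ satisfy the same concept terms, and $J$ is a model of $A$. As $\pi$ also preserves ordinary and role literals, the truth of $\varphi$ passes from $J$ to $I$. $\square$

**Definition 5 (canonical forest).** For a set $L$ of path terms, let $lo_r$ be the largest $t$ with $({\ge}t\,r)\in L$, or 0 if there is none. Let $up_r$ be the least $t$ with $({<}t\,r)\in L$, or $\infty$. By recursion on depth, $L$ is *good* if

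- it contains neither $\bot$ nor a pair $P,\neg P$,
- $lo_r<up_r$ for all $r$, and
- $L/r$ is good whenever $lo_r\ge1$.

For an element $x$ let $c_r$ be the number of facts $r(x,\cdot)$ in $A$, which is 0 if $x$ is anonymous. The set $A$ is *good* if every constant has a good label and satisfies $c_r<up_r$ for all $r$.

For good $A$ and a signing $\sigma$, the forest $M_\sigma(A)$ is grown from the constants as follows. At an element with label $L$:

1. A positive $P$ holds iff $P\in L$. A negative $P$ holds iff $\neg P\notin L$.
2. For a positive $r$ there are $\max(lo_r-c_r,0)$ anonymous $r$-children.
3. For a negative $r$ there are $up_r-1-c_r$ anonymous $r$-children if $L/r$ is good (countably infinitely many if $up_r=\infty$), and none otherwise.

Thus positive symbols are made as small, and negative ones as large, as the labels permit.

**Lemma 2 (The canonical forest decides conforming patterns).**

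(a) *$A$ is satisfiable iff it is good, and then $M_\sigma(A)$ is a model of $A$.*

(b) *A ground pattern that conforms to $\sigma$ and holds in $M_\sigma(A)$ is entailed by $A$.*

(c) *Goodness, and the truth of such a pattern in $M_\sigma(A)$, are decidable in polynomial time. The procedure uses thresholds only in comparisons with each other and with the integers $0,\dots,c+1$, where $c$ is the largest of the numbers $c_r$.*

*Proof.* The part of $M_\sigma(A)$ reached through positive roles maps into every forest model, and this map preserves conforming path terms. Appendix A gives the full proof. $\square$

## 3 Induction of Description Logic Programs

A *determinate mode* of an ordinary predicate is a set of input positions on which no two different facts for that predicate agree. Such modes are declared with the vocabulary, and all examples respect them.

**Definition 6 (clauses and programs).** A *clause* has no constants and has the form
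$$g(\bar X)\leftarrow \mathit{DET},\ C_1(Z_1),\dots,C_l(Z_l),\ Q_1,\dots,Q_{l'}.$$

- The head variables $\bar X$ are distinct and have variable depth 0. Their number is not bounded.
- $\mathit{DET}$ is a sequence of ordinary literals. Each has earlier variables at the input positions of a determinate mode and distinct new variables elsewhere. A new variable is one deeper than the deepest input (of depth 1 if there is none), and has variable depth at most $i$. The variables of the head and of $\mathit{DET}$ are called *determinate*.
- The $C$'s are arbitrary concept terms, and the $Z$'s are determinate.
- The *local parts* $Q$ are patterns whose parameters are determinate variables.

A program of the class $\mathrm{DLP}(i,j,k,s)$ consists of a rule $h(\bar X)\leftarrow g_1(\bar X),\dots,g_q(\bar X)$ and, for each of the $g$'s, between one and $s$ clauses. The predicates $h,g_1,\dots,g_q$ lie outside the vocabulary. For each $g$, every selection of at most one local part from each of its clauses must be unate. The *depth* of the program is the largest depth of its path terms.

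The case $q=1$ gives the definitions of $h$ by at most $s$ clauses. For $s=1$ every program unfolds into a single clause. The polarity condition does not concern the terms $C(Z)$ on determinate variables.

Here is a two-clause definition from the train domain:
$$\begin{aligned}
\mathit{east}(X)&\leftarrow \mathit{has\_car}(X,Y),\ \mathit{long}(Y),\ [\forall \mathit{has\_load}.\neg \mathit{toxic}](Y).\\
\mathit{east}(X)&\leftarrow[{\le}2\,\mathit{has\_car}\sqcap\forall \mathit{has\_car}.\neg \mathit{long}](X).
\end{aligned}$$
Suppose we know only that a train has at most two cars and that none of them has a toxic load. Neither clause covers this train. The program does, since either some car is long or none is.

**Definition 7 (the learning problem).** An *example* is a pair $e=(A,\bar a)$ of a set of facts and a tuple of its constants. A program $\Pi$ *covers* $e$ if $\Pi\cup A\models h(\bar a)$.

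The learner is given the vocabulary, a bound $n$ on the size of the vocabulary and of an unknown target program, a bound $d\le n$ on the depth of the target, and $\varepsilon,\delta>0$. It draws independent examples of size at most $N$ from an arbitrary distribution, classified by the target. With probability at least $1-\delta$ it must return a hypothesis of error at most $\varepsilon$.

A class is *polynomially predictable* if this can be done in time polynomial in $n,N,1/\varepsilon,1/\delta$, with hypotheses that can be evaluated in polynomial time. It is *polynomially learnable* if, in addition, the hypotheses belong to the class.

### 3.1 The relation to Kietz's class

Our examples are the extended instances of Cohen [1995b]. Shared background knowledge is the special case in which all examples have the same $A$. Kietz's local parts contain only Horn literals, so all their occurrences are positive and they are unate. His class is therefore the case of $s=1$, constant depth, and no concept terms other than primitive concepts in local parts.[^1]

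One convention needs comment. Kietz also uses roles as determinate literals, and his coverage test matches them against the completed facts. We obtain this reading by preprocessing. We name the role fillers that his completion introduces, up to depth $i$. We then give each kind of determinate literal an ordinary predicate listing the facts that are the unique match for their inputs.

Matching a role against the facts can differ from letting it range over all models. The facts $r(a,b)$, $r'(b,a)$, $({\le}1\,r')(b)$ entail $\exists Y\,(r(a,Y)\wedge f(Y))$ for $f=\forall r'.\forall r.{\ge}1\,r'$. Indeed, if $f(b)$ fails, then some $r$-successor of $a$ has no $r'$-successor and so satisfies $f$. Yet the facts do not entail $f(b)$. For determinate literals we follow the reading that Kietz's proof uses. All other literals, including roles in local parts, are evaluated by full logical consequence.

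[^1]: Constants in clauses and repeated head variables are simulated as usual, by unary determinate predicates and an equality predicate. Unlinked local parts are harmless in Kietz's class. We use linkedness only to confine matches in Lemma 2, which is automatic when no role is negative, and in Lemma 4, which is unnecessary at constant depth because all words can then be listed.

### 3.2 The relation between programs and disjunctions

We give each determinate variable a *name*. A head variable is named by its position. Any other is named by the predicate, mode and output position that introduce it, together with the names of the inputs. If there are $\nu$ names up to some variable depth, there are at most $\nu+nj(\nu+1)^j$ up to the next. So there are polynomially many names. In an example, a name either has one constant as its value or is undefined.

**Definition 8 (tests).** A *test* is either a path term applied to a name (a *path test*) or a pattern whose parameters are names. An *admissible disjunction* $D$ consists of between one and $s$ tests whose patterns form a unate set. Its *instance* $D[e]$ in an example $e$ is obtained by dropping the tests that contain an undefined name and replacing the remaining names by their values. An empty instance is false.

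**Lemma 3 (Normal form).** *For every $\Pi\in\mathrm{DLP}(i,j,k,s)$ of size at most $n$ there is a set $S$ of at most $n^s$ admissible disjunctions, using only path terms of $\Pi$, such that*
$$\Pi\text{ covers }e=(A,\bar a)\iff A\models D[e]\text{ for all }D\in S.$$
*Conversely, every finite set $S$ of admissible disjunctions is related in this way to a program of the class with the same depth. Both translations take polynomial time.*

*Proof.* Expand the models of $A$ by the least interpretations of the $g$'s and $h$. This shows that $\Pi$ covers $e$ iff, in every model of $A$, each $g$ has a clause whose body holds at $\bar a$. By Lemma 1(b), only forest models matter, both here and for $A\models D[e]$.

The tests of a clause are its path terms on determinate variables, its local parts, and the literals of $\mathit{DET}$, the last being patterns without quantified variables. In a forest, $\mathit{DET}$ has at most one solution, which gives each variable the value of its name. So a body holds iff all its tests are defined and true. By distributivity, one of the bodies for $g$ holds iff every disjunction consisting of one test from each of these bodies holds. These disjunctions are admissible, and there are at most $n^s$ of them altogether.

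For the converse, introduce a predicate $g_D$ for each $D\in S$, with one clause for each test of $D$. Its body consists of the test and the determinate literals that introduce the names in it. $\square$

Entailment distributes over the conjunction in this normal form. It does not distribute over the disjunctions, which must be decided as a whole.

### 3.3 Coverage with reasoning by cases

Let $D$ be an instance of an admissible disjunction, with path tests $(\forall w_l.E_l)(a_l)$. A countermodel contains, for each $l$, a path from $a_l$ that spells $w_l$ and ends in an element violating $E_l$. We enumerate the ways in which these paths can lie.

**Definition 9 (cases).** A *case* of $A$ for $D$ is a set $A'\supseteq A$ of facts obtained by treating the path tests in turn as follows.

1. Split $w_l=uv$. Choose a constant $b$ of $A$ that is reached from $a_l$ by role facts spelling $u$.
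2. Add a path of role facts from $b$ that spells $v$ and runs through constants outside $A$. It may first follow facts added for earlier tests, and then continues through fresh constants.
3. Assert the complement of $E_l$ of the last constant of this path, which is $b$ if $v$ is empty. Nothing is asserted if $E_l=\bot$.

The resulting path from $a_l$ is the *witness* of the test.

**Theorem 1 (Coverage is polynomial).** *Let the patterns of $D$ conform to $\sigma$.*

(a) *$A\not\models D$ iff there is a good case $A'$ such that no pattern of $D$ holds in $M_\sigma(A')$.*

(b) *$A\models D$ is decidable in polynomial time. Hence so is coverage by programs in $\mathrm{DLP}(i,j,k,s)$, whatever their depth.*

(c) *The answer is unchanged if the thresholds of $D$ are replaced by others that stand in the same order relations to each other, to the thresholds of $A$, and to $0,\dots,|A|+s+1$.*

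*Proof.* (a) For a good case $A'$, the forest $M_\sigma(A')$ is a model of $A$ in which all path tests fail. If the patterns fail too, it is a countermodel.

Conversely, let $A\not\models D$. By Lemma 1 there is a forest countermodel $J$. Choose a violating path in $J$ for each path test. Each follows role facts and then descends through anonymous elements. Name these elements by new constants. As they lie in trees, the elements already named form an initial part of each descent. We thus obtain a case $A'$ with model $J$. By Lemma 2(a) it is good. By Lemma 2(b), a pattern of $D$ true in $M_\sigma(A')$ would be true in $J$, so there is none.

(b) Let $d$ be the depth of $D$ and $N$ the size of $A$. The choices for one test are determined by the split, by $b$, and by the last reused constant, if any. So there are at most $(N(d+1)(sd+1))^s$ cases. Apply Lemma 2(c) to each. The claim about programs follows by Lemma 3.

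(c) A case raises each $c_r$ by at most $s$, and complementation preserves thresholds. The claim follows from the last part of Lemma 2(c). $\square$

### 3.4 Learning Carin-$\mathcal{ALN}$ programs

**Definition 10 (role words and truncation).** Let $W_d(A)$ be the set of words of length at most $d$ spelled by paths of role facts in $A$, including the empty word. Paths may repeat constants. Put $\omega_d(A)=|W_d(A)|$ and
$$V(A)=W_d(A)\cdot\mathrm{Fac}(A)\cdot R^{\le k+s+1}.$$
For a set $V$ of words containing the empty word, the *truncation* $D^V$ of a disjunction $D$ is obtained by replacing each path term $\forall w.E$ with $w\notin V$ by $\forall u.\bot$, where $u$ is the shortest prefix of $w$ outside $V$. This is done both in path tests and inside patterns.

Truncation preserves admissibility, since it creates no new signed occurrence. Moreover $D^V$ implies $D$, since $\forall u.\bot$ implies $\forall w.E$. The central step is the following converse.

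**Lemma 4 (Truncation preserves entailment).** *Let $D$ be an instance of an admissible disjunction of depth at most $d$, and let $V\supseteq V(A)$. If $A\models D$, then $A\models D^V$.*

*Proof.* Let the patterns of $D$, and hence those of $D^V$, conform to $\sigma$. Suppose $A\not\models D^V$. By Theorem 1(a) there is a good case $A'$ for $D^V$ such that $M=M_\sigma(A')$ satisfies no pattern of $D^V$. We turn $M$ into a countermodel for $D$.

$M$ is also a forest model of $A$. Below, the notions anonymous, address, level and label refer to $A$. The labels with respect to $A'$ are the same, except for the basic terms asserted at the ends of the at most $s$ witnesses. Call an element *free* if it is anonymous, has an empty label, and is not the end of a witness.

*Claim 1. At a free element, every conforming path term of depth at least 1 is violated by a path that ends outside the constants of $A'$.*

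The roles in the word of the term are negative. By rule 3 of Definition 5, the word can be followed through elements that have empty labels and are not constants of $A'$. At such an element, positive concepts are false and negative ones are true. There are no successors for positive roles and infinitely many for negative roles. So every conforming basic term fails there.

*Claim 2. A path in $M$ that spells a word $u\notin V$ with $|u|\le d$ passes, before its last element, through two free elements of level at least $k$.*

Write $u=u_0v$, where $u_0\in W_d(A)$ is spelled by role facts of $A$ and $v$ by edges into anonymous elements. Let $v_0$ be the longest prefix of $v$ in $\mathrm{Fac}(A)$. Since $u\notin V(A)$, we have $|v|>|v_0|+k+s+1$. Consider the $s+2$ elements reached after $|v_0|+k,\dots,|v_0|+k+s+1$ letters of $v$. They are distinct and have level at least $k$. Their addresses have a suffix outside $\mathrm{Fac}(A)$, so their labels are empty. At most $s$ of them are ends of witnesses. This proves the claim.

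*The patterns of $D$ fail in $M$.* Let $\forall w.E$ occur in a pattern and be truncated to $\forall u.\bot$. If $\forall u.\bot$ fails at an element $y$, then a path from $y$ spells $u$. By Claim 2 it meets a free element before its end. Applying Claim 1 there to the rest of $\forall w.E$ shows that $\forall w.E$ fails at $y$. Every match of a pattern of $D$ is therefore a match of its truncation, and there are no such matches.

*Violating the path tests of $D$.* Consider a path test $\forall w.E$ that was truncated to $\forall u.\bot$. By Claim 2, its witness passes through free elements $x_0$ and then $x_1$, both of level at least $k$. Write $w=w_1w_2$, where $w_1$ is the part of the witness leading to $x_1$. Then $w_2$ is not empty. Attach to $x_1$ a path of new elements spelling $w_2$, and make $E$ false at its end. For $E={<}t\,r$ this means giving the end $t$ new children.

Do this for all truncated path tests, and call the result $M^+$. Among the old elements, basic terms change their value only at the attachment points $x_1$. These points and all new elements have empty labels, so $M^+$ is a model of $A$ by Lemma 1(a). All path tests of $D$ fail in $M^+$. The truncated ones fail by construction, and the others because no attachment point is the end of a witness.

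*The patterns of $D$ still fail in $M^+$.* Patterns are linked, so a match uses only elements of level at most $k$. These are old, and the ordinary and role literals between them have not changed. It remains to show that a conforming path term which fails in $M$ at such an element $y$ also fails there in $M^+$.

Take a violating path in $M$. It still violates the term unless it ends at an attachment point $x_1$. In that case it passes through the corresponding $x_0$, because $x_0$ is a proper ancestor of $x_1$ and its level is at least that of $y$. By Claim 1 we can continue from $x_0$ along another violating path, which ends outside the constants of $A'$. All attachment points are constants of $A'$, so this path violates the term in $M^+$ as well.

Hence $M^+$ is a model of $A$ in which $D$ fails. $\square$

**Theorem 2 (Learnability of description logic programs).** *For all constants $i,j,k,s$ there is a learner for $\mathrm{DLP}(i,j,k,s)$ under the open-world semantics with the following properties.*

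1. *It draws a number $m$ of examples that is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*
2. *It returns a program in $\mathrm{DLP}(i,j,k,s)$ of depth at most $d$. For $s=1$ this can be written as a single clause.*
3. *Its running time is polynomial in $m$, $n$, $N$ and the largest value of $\omega_d(A)$ among the positive examples drawn. The degree of the polynomial does not depend on $d$.*

*Proof.* After drawing the sample, the learner proceeds as follows.

1. Let $V$ consist of the empty word and the sets $V(A)$ of the positive examples. The *candidate words* are the words of length at most $d$ in $V\cup V\cdot R$.
2. Let $\Theta$ consist of $0,\dots,N+s+1$ and all thresholds in the sample. The *candidate thresholds* are the numbers $\theta+l$ between 1 and $2^n$ with $\theta\in\Theta$ and $0\le l\le sk$.
3. List all admissible disjunctions built from candidate words and thresholds. Keep those that are entailed in every positive example.
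4. Say that $D$ *excludes* $e=(A,\bar a)$ if $A\not\models D[e]$. Repeatedly select a kept disjunction that excludes the most negative examples not yet excluded, until all are excluded.
5. Turn the selected disjunctions into a program by Lemma 3.

*Running time.* The set $W_d(A)$ is closed under prefixes. It can be listed in time polynomial in $n$, $N$ and $\omega_d(A)$, by extending words letter by letter and storing with each word the constants at which it can end. So the candidate lists have polynomial size in the stated parameters. A disjunction consists of constantly many predicates, variables, names, words and thresholds, so the list in step 3 is polynomial too. Entailment is decided by Theorem 1(b).

*A small cover exists.* Let $S$ be the set of at most $n^s$ disjunctions that Lemma 3 gives for the target. Each $D\in S$ is entailed in all positive examples of the sample, and by Lemma 4 so is $D^V$. Since $D^V$ implies $D$, it excludes every example that $D$ excludes. All its words are candidates.

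$D^V$ has at most $sk$ thresholds. For each $\theta\in\Theta$, let $t_1<\dots<t_l$ be those that are not in $\Theta$ and have $\theta$ as the largest element of $\Theta$ below them. Replace them by $\theta+1,\dots,\theta+l$. No threshold grows, so all thresholds are now candidates. Their order relations to each other and to $\Theta$ are preserved. By Theorem 1(c), the new disjunction agrees with $D^V$ on the whole sample.

Every negative example is excluded by some $D\in S$. Hence at most $n^s$ kept disjunctions together exclude all negative examples. Each round of step 4 therefore excludes at least a fraction $n^{-s}$ of the remaining ones, and there are at most $n^s\ln m+1$ rounds. The resulting program is consistent with the sample.

*Generalization.* An admissible disjunction of depth at most $n$ with thresholds at most $2^n$ is described by $O(n\log n)$ bits. The output thus lies in a set of at most $2^b$ programs that does not depend on the sample, where $b=O(n^{s+1}\log n\log m)$. The probability that one of them has error above $\varepsilon$ and is consistent with the sample is at most $2^be^{-\varepsilon m}$. Since $b$ grows only logarithmically with $m$, this is at most $\delta$ for some $m$ polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. $\square$

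For constant $d$ we have $\omega_d(A)\le(|R|+1)^d$ on all data. Theorem 2 thus contains Kietz's theorem, read as in section 3.1. At his depth bound, the extensions to several clauses and to indeterminate variables need no assumption on the data.

### 3.5 The border of polynomial learnability

We use two published results.

- If a class is polynomially predictable, then each of its concepts has circuits of size polynomial in the size of the concept and of the example [Schapire, 1990, section 6.3].
- For every function $q(v)\to\infty$, DNF formulas with $v$ variables and $q(v)$ terms are not polynomially predictable, provided that local pseudorandom generators with polynomial stretch exist [Daniely and Vardi, 2021, Theorem 3.1]. Precisely, the assumption is that for every constant $c>1$ there is a predicate of constant arity for which Goldreich's generator on a random hypergraph, stretching $v$ bits to $v^c$ bits, admits no polynomial-time distinguisher with advantage above $1/3$.

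Let $\mathcal L$ be a non-empty regular language over a fixed set of roles that is closed under factors. An *$\mathcal L$-example* is one in which every path of role facts spells a word of $\mathcal L$. Type declarations for the roles give a restriction of this kind. The language has *polynomial growth* if its number of words of length at most $d$ is bounded by a polynomial in $d$.

**Theorem 3 (The remaining restrictions are needed).**

(a) *Predicting definitions by $q$ clauses $h(X)\leftarrow C(X)$ of depth 0 is at least as hard as predicting $q$-term DNF.*

(b) *If $\mathcal L$ does not have polynomial growth, then predicting one clause $h(X)\leftarrow C(X)$ on $\mathcal L$-examples is at least as hard as predicting DNF.*

(c) *For each primitive concept or role there is a fixed clause with one local part of 13 literals, in which only that symbol has both signs, that is not polynomially predictable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

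(d) *Predicting one clause $h(X)\leftarrow p(X,Y),C(Y)$, where $C$ is an unbounded conjunction of primitive concepts, is at least as hard as predicting DNF.*

*The examples in (a), (c) and (d) contain no role facts.*

Part (a) is immediate, and (d) is essentially Cohen's [1993] result on indeterminate variables. It explains why $k$ has to count path terms and not whole concept terms. Part (b) is in the spirit of the dual automata of Cohen [1996], and (c) adapts the reduction of Schaerf [1993].

*Proof.* (a) Represent an assignment by facts $P_l(a)$ or $\neg P_l(a)$, and each DNF term by one clause.

(b) We first recall the usual growth argument for regular languages [Szilard et al., 1992]. Take a partial deterministic automaton for $\mathcal L$ in which every state lies on an accepting run. Suppose that no state has two transitions that stay in its strongly connected component. Then an accepted word is determined by its length and by the positions and letters of its boundedly many transitions between components. This gives polynomial growth. So some state has two closed walks, spelling words $z_0$ and $z_1$ with different first letters. By closure under factors, $\{z_0,z_1\}^*\subseteq\mathcal L$.

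Number the Boolean literals $1,\dots,2v$ and encode literal $l$ by $z(l)=z_0^{\,l}z_1$. No code word is a prefix of another. The example for an assignment has a constant $a$ and, for each true literal $l$, a cycle through $a$ that spells $z(l)$ and has its own inner constants. For every constant $b$ and every role $r$ in $z_0z_1$, it also asserts $({\le}c_r\,r)(b)$. This is a satisfiable $\mathcal L$-example, and in its models the constants have exactly the listed successors for these roles.

Since the code is prefix-free, a path from $a$ spells $z(l_1)\cdots z(l_t)$ iff all of $l_1,\dots,l_t$ are true. Let $C$ be the conjunction of the path terms $\forall z(l_1)\cdots z(l_t).\bot$ over the terms $l_1\wedge\dots\wedge l_t$ of the DNF. Then $C(a)$ is entailed iff the DNF is false. Both translations have polynomial size, and that of the examples is computable in polynomial time.

(c) Let $(T,F)$ be $(P,\neg P)$ or $({\ge}1\,r,\ {<}1\,r)$. With binary ordinary predicates $p_0,\dots,p_6$, take
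$$h(X)\leftarrow p_0(X,U),\ p_1(U,Y_1),\dots,p_6(U,Y_6),\ F(Y_1),F(Y_2),F(Y_3),\ T(Y_4),T(Y_5),T(Y_6).$$
Given a 3-CNF formula, use a constant $a$, a constant for each variable and for each clause, and two constants with the facts $T(\mathit{true})$ and $F(\mathit{false})$. Let $p_0$ lead from $a$ to every clause. Let $p_1,p_2,p_3$ lead from a clause to its unnegated variables, one each, padding with $\mathit{false}$. Let $p_4,p_5,p_6$ lead to its negated variables, padding with $\mathit{true}$.

Every model defines an assignment through $T$. If this assignment falsifies a clause of the formula, the body holds at $a$. Conversely, a satisfying assignment gives a forest model in which the body fails. So the example is covered iff the formula is unsatisfiable. By Schapire's theorem, predictability would give polynomial-size circuits for this coNP-complete problem.

(d) For DNF formulas with $q$ terms, use a primitive concept $P_{\tau,l}$ for each $\tau\le q$ and each literal $l$. The example for an assignment has the facts $p(a,b_\tau)$ for $\tau\le q$, and $P_{\tau',l}(b_\tau)$ whenever $\tau'\ne\tau$ or $l$ is true. Let $C$ be the conjunction of all $P_{\tau,l}$ such that $l$ occurs in term $\tau$. Then the facts give $C(b_\tau)$ iff term $\tau$ is true. As everything is positive, the example is covered iff the DNF is true. $\square$

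The clause in (c) has a Horn encoding of constant size. So, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the general transfer of learnability stated in [Kietz, 2002, Corollary 1] needs a restriction such as unateness under the open-world semantics.

**Corollary 1 (The border).** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and the existence of local pseudorandom generators with polynomial stretch. Fix $i$, $j\ge2$ and $k\ge13$. In Definition 6, allow $s(n)$ clauses per predicate, for a non-decreasing function $s\ge1$, and exempt a set $B$ of primitive concepts and roles from the polarity condition. Then the following are equivalent on $\mathcal L$-examples, for programs of unrestricted depth:*

1. *The class is polynomially predictable.*
2. *The function $s$ is bounded, $B$ is empty, and $\mathcal L$ has polynomial growth.*

*In that case the learner of Theorem 2 runs in polynomial time.*

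*Proof.* Under condition 2, $\omega_d$ is polynomial in $d\le n$, and Theorem 2 applies with the largest value of $s$. If condition 2 fails, use Theorem 3(a) with $q(v)=\min(s(v),v)$, or Theorem 3(c), or Theorem 3(b). $\square$

On unrestricted data with many roles, even slowly growing depth is hard. Give each literal its own role in the proof of (b), so that the cycles become loops and the depth equals the width of the DNF. Vardi [2026, Corollary 3.3] shows, in particular, that DNF of width $\kappa=\lfloor(\log\log v)^2\rfloor$ with at most $2^\kappa$ terms is not polynomially predictable. His assumption is that learning with errors in dimension $l$, with the parameters fixed there, has no $2^{o(l)}$-time distinguisher. Under that assumption, a condition on the data is already necessary at depth $(\log\log n)^2$.

## 4 Applying the results

### 4.1 Data with few role words

Call a fact $r(a,b)$ *closed* if $c_r+1=up_r$ at $a$, that is, if an at-most restriction leaves no room for $r$-successors of $a$ beyond the listed ones.

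**Corollary 2 (Polynomial cases).** *$\mathrm{DLP}(i,j,k,s)$ is polynomially learnable in each of the following situations:*

1. *on arbitrary data, if the depth is constant, or if the number of roles is constant and the depth is $O(\log n)$;*
2. *at arbitrary depth, if in each positive example every constant has at most one incoming role fact, as in trains and other part-of hierarchies;*
3. *at arbitrary depth, if the role facts of each positive example use a single role, whatever graph they form.*

*For $s=1$ it suffices to count paths of closed facts in $\omega_d$. Conditions 2 and 3 then have to hold only for the closed facts.*

*Proof.* In the three situations $\omega_d$ is at most $(|R|+1)^d$, $N(d+1)$ and $d+1$ respectively. For the second bound, a path is determined by its last constant and its length.

For the last statement we show that paths can be made to avoid facts that are not closed. Take a path in a forest model, and let $r(a,b)$ be the first such fact on it. Give $a$ a new anonymous $r$-child carrying the tree unravelling of the model from $b$. If $a$ already had an anonymous $r$-child, delete one of these with its subtree. The number of $r$-successors of $a$ is unchanged or becomes $c_r+1<up_r$. The new child satisfies $\lambda(a)/r$, because $b$ did. By Lemma 1(a) we again have a forest model. In it, a path from the same start spells the same word and uses only closed role facts.

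For $s=1$, the disjunction in Lemma 4 has at most one test. If this is a path test that is truncated, choose the case $A'$ from a witness rerouted in this way. If it is a pattern, then $A'=A$, and the paths to which Claim 2 is applied use only negative roles. Such a path can be rerouted and then copied back into $M_\sigma(A)$ by observation $(*)$ of Appendix A. In both cases Claim 2 is needed only for paths whose role facts from $A$ are closed. $\square$

### 4.2 Learning under the closed world assumption

For databases one often identifies an example with the finite interpretation given by its ordinary, role and primitive concept facts. In this setting Theorem 2 holds without the polarity condition. Lemma 3 applies to that single interpretation, and tests are evaluated in it directly. Thresholds are compared only with successor counts, which are at most $N$. A word $u\notin V(A)$ of length at most $d$ is spelled by no path, so a truncated term and its truncation both hold everywhere. These observations replace Theorem 1 and Lemma 4, and the proof of Theorem 2 is otherwise unchanged.

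## 5 Summary and Outlook

We have extended the polynomially learnable fragment of Carin-$\mathcal{ALN}$ from one clause to any constant number of interacting clauses, from determinate variables to unate local parts, and from constant to arbitrary depth on data with polynomially many role words. Corollary 1 shows that each extension stops at the right place, under the stated hardness assumptions and for examples that carry their own facts.

The degree of our polynomial grows with $i,j,k,s$, and we have not implemented the learner. The polarity border concerns classes of programs, so particular non-unate patterns may still be tractable. It also remains open how far the results extend to terminological axioms in the background knowledge, and to determinate role literals that range over all models instead of being matched against the facts.

## A. Appendix: Proof of Lemma 2

Write $M=M_\sigma(A)$.

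### A.1 The canonical forest is a model

A set $L$ of path terms that is satisfied by some element is good, by induction on depth. The first two conditions are immediate, and if $lo_r\ge1$, then some $r$-successor satisfies $L/r$. In a model of $A$, each constant satisfies its label and has at least $c_r$ different $r$-successors. So a satisfiable $A$ is good.

Conversely, let $A$ be good. All labels in $M$ are good. Indeed, an anonymous $r$-child is created for positive $r$ only if $lo_r\ge1$, and for negative $r$ only if $L/r$ is good.

Consider an element with label $L$. It satisfies the members $P$ and $\neg P$ of $L$ by rule 1, and $\bot\notin L$. Its number of $r$-successors is

- $\max(lo_r,c_r)$ if $r$ is positive,
- $up_r-1$ if $r$ is negative and $L/r$ is good, and
- $c_r$ if $r$ is negative and $L/r$ is not good, in which case $lo_r=0$.

In each case the number restrictions in $L$ hold. By Lemma 1(a), $M$ is a model of $A$.

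### A.2 Conforming patterns true in the canonical forest are entailed

Let $J$ be a forest model of $A$. For $x$ in $M$ and $y$ in $J$, write $x\sim y$ if they are the same constant, or if both are anonymous and have the same label. They then have the same label $L$ and the same numbers $c_r$, and $y$ satisfies $L$.

$(*)$ *If $x\sim y$ and $r$ is negative, then for every $r$-successor $y'$ of $y$ there is an $r$-successor $x'$ of $x$ with $x'\sim y'$.*

This is clear if $y'$ is a constant. If $y'$ is anonymous, then it satisfies $L/r$, so $L/r$ is good. Moreover $c_r+1<up_r$. So $x$ has an anonymous $r$-child, whose label is $L/r$.

Next, if $x\sim y$, then every conforming path term true at $x$ is true at $y$. We argue by induction on depth.

- $\bot$ is never true.
- If a conforming $P$ or $\neg P$ holds at $x$, then it belongs to $L$ by rule 1, and so it holds at $y$.
- For ${\ge}t\,r$, the role is positive. Then $x$ has $\max(lo_r,c_r)$ $r$-successors, and $y$ has at least as many.
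- For ${<}t\,r$, the role is negative. If $L/r$ is good, truth at $x$ means $up_r\le t$, which gives truth at $y$. If $L/r$ is not good, then $y$ has no $r$-successor.
- For $\forall r.f$, the role is negative. Apply $(*)$ and the induction hypothesis.

The *core* of $M$ consists of the constants and the anonymous elements whose address contains only positive roles. We define a map $\mu$ from the core to $J$ that fixes constants, preserves edges and satisfies $x\sim\mu(x)$. If $x$ has an anonymous $r$-child in the core, then $lo_r>c_r$. So $\mu(x)$ has an anonymous $r$-child too, and we send all anonymous $r$-children of $x$ to it.

Now consider a match in $M$ of a conforming ground pattern. Parameters and arguments of ordinary literals are mapped to constants. Role literals use positive roles, and an edge with a positive role has both ends in the core or neither. By linkedness the whole match lies in the core. Its composition with $\mu$ is a match in $J$. Since $J$ was arbitrary, Lemma 1(b) shows that the pattern is entailed.

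### A.3 The canonical forest can be queried in polynomial time

The label of an anonymous element is determined by its root and its address, and is empty unless the address lies in $\mathrm{Fac}(A)$. So there are polynomially many possible labels, and their goodness can be computed in order of increasing depth.

Within $M$, the relation $\sim$ has polynomially many classes. The class of an element determines the basic terms that it satisfies and the classes of its $r$-successors. A path term $\forall w.E$ is therefore evaluated by computing, letter by letter, the set of classes reached along $w$, and testing $E$ on each.

To evaluate a pattern, fold the core by identifying elements with the same root and address. The folded core embeds into $M$ by always choosing the first anonymous child. Both maps preserve constants, edges and classes, so it suffices to look for matches in the folded core. An element with an anonymous child in the core has a non-empty label. Every address in the core therefore lies in $\mathrm{Fac}(A)\cdot R$, and the folded core has polynomial size. A pattern has at most $jk$ variables, so all assignments can be tried.

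Apart from comparing thresholds with each other, the procedure uses them only in the tests $lo_r\ge1$, $c_r<lo_r$, $c_r<up_r$, $c_r+1<up_r$ and $t\le c_r$. These are comparisons of the kind allowed in part (c). $\square$
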